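# Optimal Radius Guarantees for Bi-Objective $k$-Clustering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering with small average distance may leave some points far from every center, and a clustering with small radius may be poor on average. We study the Pareto front between the $k$-center objective and the $k$-median or $k$-means objective, where each objective may have its own metric. Arutyunova et al. (NeurIPS 2024) approximate these fronts within factors $(9,6+\epsilon)$ and $(9,54+\epsilon)$, where the first entry refers to the radius. We give a deterministic polynomial-time algorithm with factors $(3,5)$ and $(3,15)$. The radius factor 3 is optimal: under the Exponential Time Hypothesis, any smaller radius factor forces an almost polynomial loss in the other objective. If both objectives use the same metric, we go below this barrier and obtain factors $(2+\epsilon,O(1/\epsilon))$ and $(2+\epsilon,O(1/\epsilon^2))$. In this case the best previous radius factor for general metrics was 3, and factors below 2 are NP-hard to achieve.

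## 1 Introduction

The quality of a center-based clustering can be measured by its worst-served point, as in the $k$-center problem, or by a sum over all points, as in the $k$-median and $k$-means problems. These measures can disagree already on the line, as Alamdari and Shmoys [3] observed.

**Example 1.** *Let $k=2$ and $m\ge 9$. Place $m$ points at $0$, $m$ points at $1$ and one point at $\sqrt m$. The optimal radius is $1$ and the optimal $k$-median cost is $\sqrt m-1$. If the last point is a center, the $k$-median cost is at least $m$. Otherwise the radius is at least $\sqrt m-1$. So every clustering loses a factor $\Omega(\sqrt m)$ in one objective.*

One therefore asks for a set of clusterings that represents all trade-offs. Arutyunova, Eube, Röglin, Schmidt, Sturm and Wargalla [4] study this question for many pairs of objectives. They allow a separate metric for each objective, for instance geographic distance for the radius and a data-based distance for the sum. We determine how well the radius can be approximated if the sum is to stay within a constant factor.

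**Objectives** Let $\mathcal P$ be a set of $n$ points and let $k\le n$. Distances are rational, and several points may share a location. A *solution* $(C,\sigma)$ consists of $k$ centers $C\subseteq\mathcal P$ and an assignment $\sigma\colon\mathcal P\to C$ that maps every center to itself. For a metric $d$ and $p\in\{1,2\}$ let

$$\mathsf{rad}(C,\sigma,d)=\max_{j\in\mathcal P}d(j,\sigma(j)),\qquad \mathsf{diam}(C,\sigma,d)=\max_{\sigma(j)=\sigma(l)}d(j,l),$$

$$\mathsf{cost}_p(C,\sigma,d)=\sum_{j\in\mathcal P}d(j,\sigma(j))^p .$$

We write $\mathsf{med}=\mathsf{cost}_1$ and $\mathsf{mean}=\mathsf{cost}_2$. Note that $\mathsf{rad}\le\mathsf{diam}\le2\,\mathsf{rad}$. Turning a non-center into a singleton cluster increases none of these objectives, so our algorithms only need to find *at most* $k$ centers.

**Pareto Sets** We evaluate $f_1\in\{\mathsf{rad},\mathsf{diam}\}$ in a metric $d_1$ and $f_2\in\{\mathsf{med},\mathsf{mean}\}$ in a metric $d_2$, using the same assignment. A solution is *Pareto-optimal* if no other solution is better in one objective and at least as good in the other. A set of solutions is an *$(a,b)$-approximate Pareto set* if, for every Pareto-optimal $(C,\sigma)$, it contains some $(C',\sigma')$ with

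$$f_1(C',\sigma',d_1)\le a\,f_1(C,\sigma,d_1)\quad\text{and}\quad f_2(C',\sigma',d_2)\le b\,f_2(C,\sigma,d_2).$$

Let $\mathrm{OPT}(R)$ be the minimum of $\mathsf{cost}_p(C,\sigma,d_2)$ over all solutions with $\mathsf{rad}(C,\sigma,d_1)\le R$, or $\infty$ if there is none.

**Related work on bi-objective clustering** We always list the radius factor first. For two metrics, the best guarantees we know of are those of [4], namely $(9,6+\epsilon)$ for $k$-median and $(9,54+\epsilon)$ for $k$-means. For one metric and $k$-median, Alamdari and Shmoys [3] obtain $(4,8)$ by LP rounding, and Chi, Guo and Jia [8] obtain $(7,3+\epsilon)$ by local search.

**Related work on radius constraints** In individually fair clustering there is one metric, and every point has its own radius. Chakrabarty and Negahbani [5] achieve $(8,8)$ for $k$-median and $(8,16)$ for $k$-means. Vakilian and Yalçıner [15] achieve $(3,7.081+\epsilon)$ and $(3,256+\epsilon)$. These methods also apply to a common radius. A radius factor of $2+\epsilon$ is known for metrics of fixed doubling dimension by work of Wu, Feng and Wang (see the discussion in [10]).

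Dabas, Khuller and Maiti [10] show that 3 is the radius threshold for facility location with a separate set of candidate facilities. Their lower bound does not cover our setting, in which every point may become a center. Without a radius constraint, much smaller cost factors are known, see for example [9].

## 2 Results

Table 1 compares our results with previous work. We do not claim that our cost factors are optimal. For one metric, the guarantee $(7,3+\epsilon)$ of [8] is incomparable to ours. The proofs of the theorems are in the supplementary material.

Table 1: Guarantees for combinations with a sum-based objective.

| | $k$-median | $k$-means | proof |
|---|---|---|---|
| $k$-center, two metrics, previous | $(9,6+\epsilon)$ | $(9,54+\epsilon)$ | [4] |
| $k$-center, two metrics, **new** | $(3,5)$ | $(3,15)$ | Cor. 3 |
| $k$-diameter, two metrics, previous | $(18,6+\epsilon)$ | $(18,54+\epsilon)$ | [4] |
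| $k$-diameter, two metrics, **new** | $(6,5)$ | $(6,15)$ | Cor. 3 |
| $k$-center, one metric, smallest previous radius | $(3,7.081+\epsilon)$ | $(3,256+\epsilon)$ | [15] |
| $k$-center, one metric, **new** | $(2+\epsilon,O(1/\epsilon))$ | $(2+\epsilon,O(1/\epsilon^2))$ | Cor. 6 |

### 2.1 Combining $k$-center or $k$-diameter with $k$-median or $k$-means

**Theorem 2.** *Let $d_1,d_2$ be metrics on $\mathcal P$ and let $p\in\{1,2\}$. There is a deterministic polynomial-time algorithm that, given $R$ with $\mathrm{OPT}(R)<\infty$, computes a solution $(C,\sigma)$ with*

$$\mathsf{rad}(C,\sigma,d_1)\le 3R\quad\text{and}\quad\mathsf{cost}_p(C,\sigma,d_2)\le 5\cdot3^{p-1}\cdot\mathrm{OPT}(R).$$

To obtain a Pareto set, run the algorithm for each of the $O(n^2)$ values $R=d_1(i,j)$ and collect the solutions it returns. Any solution of radius or diameter $R$ costs at least $\mathrm{OPT}(R)$, which gives the following.

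**Corollary 3.** *For $f_1=\mathsf{rad}$ we can compute in polynomial time a $(3,5)$-approximate Pareto set if $f_2=\mathsf{med}$, and a $(3,15)$-approximate Pareto set if $f_2=\mathsf{mean}$. For $f_1=\mathsf{diam}$ the factors are $(6,5)$ and $(6,15)$.*

**Techniques** Like [4], we start from the primal-dual algorithm of Jain and Vazirani [13], restricted to pairs at $d_1$-distance at most $R$. A binary search on the price $\lambda$ of a center yields one solution with too many centers and one with at most $k$. Both have radius $3R$. The factor 9 in [4] arises when they are combined by randomized rounding.

We instead transform the large solution into the small one step by step, keeping radius $3R$ and losing at most one center per step. The idea of reaching exactly $k$ centers by such steps is due to Ahmadian et al. [1], who move through a long sequence of carefully constructed dual solutions. We keep a single dual solution and allow one center that it does not pay for. We then show that this center adds at most $2\lambda$ to the usual bound of $3\,\mathrm{OPT}(R)$, and that $\lambda$ is essentially at most $\mathrm{OPT}(R)$.

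### 2.2 A matching lower bound for two metrics

The $k$-center problem alone has a 2-approximation [11], so one might hope for a radius factor of 2 in Corollary 3. The Exponential Time Hypothesis (ETH) rules this out.

**Theorem 4.** *Assume ETH, and let $f_1=\mathsf{rad}$ and $f_2\in\{\mathsf{med},\mathsf{mean}\}$. There is a constant $\gamma>0$ such that no polynomial-time algorithm computes an $(a,b)$-approximate Pareto set for two metrics with $a<3$ and $b= n^{1/(\log\log n)^\gamma}$.*

**Techniques** We reduce from Densest Subgraph. Edges are represented by heavy groups of points, and there are fewer centers than groups. The metric $d_1$ lets us save the center of a group only by spending centers on the endpoints of its edge. The metric $d_2$ limits how many centers can be spent in this way. A good clustering therefore reveals few vertices that span many edges.

### 2.3 Combinations with a common metric

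**Theorem 5.** *Let $d_1=d_2=d$, $p\in\{1,2\}$ and $\epsilon\in(0,1]$. There is a deterministic polynomial-time algorithm that, given $R$ with $\mathrm{OPT}(R)<\infty$, computes a solution $(C,\sigma)$ with*

$$\mathsf{rad}(C,\sigma,d)\le(2+\epsilon)R\quad\text{and}\quad\mathsf{cost}_p(C,\sigma,d)\le(36/\epsilon)^p\cdot\mathrm{OPT}(R).$$

**Corollary 6.** *For $d_1=d_2$, $f_1=\mathsf{rad}$ and $f_2=\mathsf{cost}_p$ we can compute a $(2+\epsilon,(36/\epsilon)^p)$-approximate Pareto set in polynomial time.*

A radius factor below 2 is NP-hard to achieve even for $k$-center alone [12]. Hence, under ETH, the infimum of the radius factors that permit a constant cost factor is 2 for one metric and 3 for two metrics. We leave open whether it is attained for one metric.

**Techniques** We round the natural linear program in two phases. The first phase opens centers $O$ for the points of small fractional cost. It uses the filtering and the nearest-neighbor forest of Charikar et al. [7]. The second phase covers the remaining points greedily, as in [11]. The difficulty is that both phases share the budget $k$. We close or merge inexpensive centers of the first phase until the fractional mass near $O$ exceeds $|O|-1$. The second phase is paid for by the remaining mass.

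# Supplementary Material

## A Theoretical Part: Pareto Sets for Two Metrics

In Sections A.1 to A.3 we fix $R$ and write $\mathrm{OPT}=\mathrm{OPT}(R)$. Scale $d_2$ so that its values are integers. Let $c_{ij}=d_2(i,j)^p$ if $d_1(i,j)\le R$, and $c_{ij}=\infty$ otherwise. Every point acts both as a *client* and as a *facility*. For $S\subseteq\mathcal P$ define the cost of reaching $S$ in three steps by

$$\hat c(j,S)=\min\{c_{wj}+c_{wl}+c_{il}\mid w,l\in\mathcal P,\ i\in S\},\qquad \hat c(S)=\sum_{j\in\mathcal P}\hat c(j,S).$$

Since $c_{ii}=0$, we have $\hat c(j,S)\le c_{ij}$ for every $i\in S$.

**Theorem 7.** *If $\mathrm{OPT}<\infty$, we can compute in polynomial time a set $S$ with $|S|\le k$ and $\hat c(S)\le5\,\mathrm{OPT}$.*

*Proof of Theorem 2.* Assign each member of $S$ to itself, and every other client $j$ to the facility $i$ that attains $\hat c(j,S)$. All three steps have finite cost, so $d_1(i,j)\le3R$. By the triangle inequality and convexity, $d_2(i,j)^p\le3^{p-1}\hat c(j,S)$. $\square$

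### A.1 Dual solutions

**Definition 8.** *Let $\lambda>0$, $\alpha\in\mathbb R_{\ge0}^{\mathcal P}$ and $\beta_{ij}=\max\{0,\alpha_j-c_{ij}\}$.*

- *Client $j$ **pays** for facility $i$ if $\beta_{ij}>0$.*
- *Facility $w$ is **tight** if $\sum_j\beta_{wj}=\lambda$. In this case $t_w$ denotes the largest $\alpha_j$ of a client paying for $w$.*
- *A tight facility $w$ is a **witness** of $j$ if $c_{wj}\le\alpha_j$ and $t_w\le\alpha_j$.*
- *The vector $\alpha$ is **$\lambda$-saturated** if $\sum_j\beta_{ij}\le\lambda$ for all $i$ and every client has a witness.*

The next lemma is the dual ascent of Jain and Vazirani.

**Lemma 9** ([13]). *For rational $\lambda>0$, a $\lambda$-saturated vector can be computed in polynomial time.*

*Proof.* Raise all $\alpha_j$ from 0 at unit speed. Stop client $j$ as soon as $\alpha_j\ge c_{wj}$ for some tight $w$. This happens by time $\lambda$, because $c_{jj}=0$. The payments to a tight facility never grow, so all inequalities hold.

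If $w$ stops $j$, then every client paying for $w$ had stopped by the time $w$ became tight. This time is at most $\alpha_j$, so $w$ is a witness of $j$.

There are at most $n$ stopping times. Each is an integer combination of $1$, $\lambda$ and earlier stopping times, divided by a positive integer of size at most $n$. Hence all numbers have polynomial length. $\square$

Nearby prices lead to nearby dual solutions. Statements of this kind were used by Charikar and Guha [6] and by Ahmadian and Swamy [2]. We prove the version we need.

**Lemma 10.** *If $\alpha$ is $\lambda$-saturated and $\alpha'$ is $\lambda'$-saturated, then $\|\alpha-\alpha'\|_1\le2^n|\lambda-\lambda'|$.*

*Proof.* Let $\Delta=|\lambda-\lambda'|$ and $e_j=|\alpha_j-\alpha'_j|$. Number the clients by nondecreasing $\min\{\alpha_j,\alpha'_j\}$. We claim that

$$e_j\le\Delta+\sum_{l<j}e_l.$$

By symmetry assume $\alpha_j\le\alpha'_j$, and let $w$ be a witness of $j$ for $\alpha$. Then $\sum_l(\beta'_{wl}-\beta_{wl})\le\lambda'-\lambda\le\Delta$. The term for $l=j$ equals $e_j$, because $c_{wj}\le\alpha_j$. The term for any $l$ is at least $-e_l$. If it is negative, then $l$ pays for $w$ under $\alpha$ and $\alpha'_l<\alpha_l\le t_w\le\alpha_j$, so $l<j$. This proves the claim, and induction gives $\sum_{l\le j}e_l\le(2^j-1)\Delta$. $\square$

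### A.2 Dominating sets

Fix a $\lambda$-saturated vector $\alpha$ and let $D=\sum_j\alpha_j-\lambda k$.

**Definition 11.** *Two facilities **conflict** if some client pays for both. In particular, a tight facility conflicts with itself. A set $S\subseteq\mathcal P$ is **dominating** if every tight facility conflicts with a member of $S$. The **defect** and the **truncated cost** of $S$ are*

$$\operatorname{def}(S)=\lambda|S|-\sum_j\max_{i\in S}\beta_{ij},\qquad g(S)=\sum_j\min\Big\{\alpha_j,\ \min_{i\in S}c_{ij}\Big\},$$

*where $\operatorname{def}(\emptyset)=0$.*

The members of a dominating set need not be tight. Since $\min\{\alpha_j,c_{ij}\}=\alpha_j-\beta_{ij}$, we have

$$g(S)=D+\lambda(k-|S|)+\operatorname{def}(S).\tag{1}$$

**Lemma 12.**

1. *Adding a facility $i$ to $S$ increases the defect by an amount in $[0,\lambda]$. The amount is $0$ if $i$ is tight and conflicts with no member of $S$.*
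2. *$D\le\mathrm{OPT}$.*
3. *If $|S|>k$, then $\lambda\le\mathrm{OPT}+\operatorname{def}(S)$.*

*Proof.* For $i\notin S$, the sum in the definition of the defect grows by an amount between $0$ and $\sum_j\beta_{ij}\le\lambda$. Under the stated condition it grows by exactly $\lambda$. This proves the first statement and shows that defects are nonnegative.

If $C^*$ is the center set of an optimal solution, (1) gives $\mathrm{OPT}\ge g(C^*)\ge D$. If $|S|>k$, it gives $0\le g(S)\le D-\lambda+\operatorname{def}(S)$. $\square$

To *complete* a set, we repeatedly add a tight facility that conflicts with no current member, until none is left. The result is dominating and has the same defect. The next lemma takes the place of the randomized rounding in [4].

**Lemma 13.** *Let $I$ be a completion of $\emptyset$ with $|I|\le k$, and let $I'$ be any set with $|I'|>k$. We can compute in polynomial time a dominating set $S$ with $|S|=k$ and $\operatorname{def}(S)\le\operatorname{def}(I')+\lambda$.*

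*Proof.* Let $S$ be a completion of $I'$. For each $v\in I$ in turn, perform the following round.

1. Insert $v$ into $S$ if it is not yet a member.
2. While some $u\in S\setminus\{v\}$ conflicts with $v$, delete $u$ and complete $S$. This counts as one step.

Facilities added by a completion do not conflict with $v$, so a round has at most $n$ deletions. Distinct members of $I$ do not conflict, so none of them is ever deleted. Thus $I\subseteq S$ after the last round. We then delete the members of $S\setminus I$ one at a time.

After every step $S$ is dominating. We claim that $\operatorname{def}(S)\le\operatorname{def}(I')$ between rounds, and that $\operatorname{def}(S\setminus\{v\})\le\operatorname{def}(I')$ during the round of $v$. By Lemma 12(1), the first bound implies the second at the start of a round, and deletions and completions preserve the second. At the end of the round, $v$ is tight and conflicts with no other member. So $\operatorname{def}(S)=\operatorname{def}(S\setminus\{v\})$, which restores the first bound. The final deletions do not increase the defect. Hence $\operatorname{def}(S)\le\operatorname{def}(I')+\lambda$ throughout.

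The size of $S$ starts above $k$, ends at $|I|\le k$ and drops by at most one per step. So it equals $k$ after some step. $\square$

The standard analysis gives $\hat c(S)\le3g(S)$ for a dominating set, which would lead to the factor 6. We improve it by looking at one suitably chosen tight facility.

**Lemma 14.** *Every dominating set $S$ satisfies $\hat c(S)\le\max\{2g(S),\ 3g(S)-\lambda\}$.*

*Proof.* Let $X$ be the set of clients that pay for no member of $S$. For $l\notin X$ let $a_l=\min_{i\in S}c_{il}$, and let $A=\sum_{l\notin X}a_l$. Then

$$g(S)=A+\sum_{j\in X}\alpha_j,$$

and the clients outside $X$ contribute at most $A$ to $\hat c(S)$.

For a tight facility $w$ let $\delta_w=\min\{c_{wl}+c_{il}\mid l\in\mathcal P,\ i\in S\}$. Then $\hat c(j,S)\le c_{wj}+\delta_w$ for all $j$. Some client $l$ pays both for $w$ and for a member of $S$, so $\delta_w\le2\alpha_l\le2t_w$.

Call $w$ *anchored* if $\sum_{l\notin X}\beta_{wl}>A$. In this case some $l\notin X$ has $\beta_{wl}>a_l\ge 0$, and so $\delta_w\le c_{wl}+a_l<\alpha_l\le t_w$. It follows that $\hat c(j,S)\le3\alpha_j$ for every client, and that $\hat c(j,S)\le2\alpha_j$ if $j$ has an anchored witness.

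If all tight facilities are anchored, we obtain $\hat c(S)\le2g(S)$. Otherwise choose a tight facility $w$ that is not anchored and has minimum $t_w$ among such facilities. We claim that every $j\in X$ satisfies

$$\hat c(j,S)\le3\alpha_j-\beta_{wj}.$$

This is clear if $j$ does not pay for $w$. If it does, then $\alpha_j\le t_w$, and there are two cases.

**Case 1:** $\alpha_j=t_w$. Then $\hat c(j,S)\le c_{wj}+2t_w=3\alpha_j-\beta_{wj}$.

**Case 2:** $\alpha_j<t_w$. A witness $w'$ of $j$ has $t_{w'}\le\alpha_j<t_w$ and is therefore anchored. So $\hat c(j,S)\le2\alpha_j\le3\alpha_j-\beta_{wj}$.

Since $w$ is tight and not anchored, $\sum_{j\in X}\beta_{wj}\ge\lambda-A$. Summing over all clients gives

$$\hat c(S)\le A+3\sum_{j\in X}\alpha_j-(\lambda-A)\le3g(S)-\lambda.\qquad\square$$

### A.3 The algorithm

*Proof of Theorem 7.* For a price $\lambda$, compute a $\lambda$-saturated vector and let $I(\lambda)$ be a completion of $\emptyset$ with respect to it. This set has defect 0. Let $\eta=1/6$, let $c_{\max}$ be the largest finite $c_{ij}$, and set

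$$\lambda^-=\eta/k,\qquad\lambda^+=nc_{\max}+1.$$

If $|I(\lambda^-)|\le k$, we return $S=I(\lambda^-)$. By (1) and Lemma 12(2) we have $g(S)\le\mathrm{OPT}+\eta$, so $\hat c(S)\le3(\mathrm{OPT}+\eta)$ by Lemma 14.

Now suppose that $|I(\lambda^-)|>k$. Since $\lambda^+>\mathrm{OPT}$, Lemma 12(3) shows that $|I(\lambda^+)|\le k$. (If this fails, then $\mathrm{OPT}=\infty$ and the algorithm stops.) We bisect the interval, maintaining $|I(\lambda^-)|>k\ge|I(\lambda^+)|$, until

$$\lambda^+-\lambda^-\le\frac{\eta}{n+2^n}.$$

This takes polynomially many iterations. From now on all notions refer to $\lambda=\lambda^+$ and its saturated vector.

The set $I'=I(\lambda^-)$ had defect 0 at price $\lambda^-$. When we pass to $\lambda^+$, the first term of its defect changes by at most $n(\lambda^+-\lambda^-)$. By Lemma 10 the second term changes by at most $2^n(\lambda^+-\lambda^-)$. Hence $\operatorname{def}(I')\le\eta$, and Lemma 12(3) gives $\lambda\le\mathrm{OPT}+\eta$.

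Apply Lemma 13 to $I(\lambda^+)$ and $I'$, and return the resulting set $S$. By (1) we have $g(S)\le\mathrm{OPT}+\eta+\lambda$. Lemma 14 now yields

$$\hat c(S)\le3(\mathrm{OPT}+\eta)+2\lambda\le5(\mathrm{OPT}+\eta).$$

In both cases $\hat c(S)<5\,\mathrm{OPT}+1$. Since $\hat c(S)$ and $\mathrm{OPT}$ are integers, the theorem follows. $\square$

### A.4 The lower bound

In the Densest Subgraph problem we are given a graph $G=(V,E)$ with $\nu$ vertices and a number $q$ with $2\le q\le\nu$. We seek $q$ vertices that span as many edges as possible.

**Theorem 15** (Manurangsi [14]). *There is a constant $\gamma_0>0$ such that, under ETH, no polynomial-time algorithm approximates Densest Subgraph within a factor of $\nu^{1/(\log\log\nu)^{\gamma_0}}$.*

For a guess $e\in\{1,\dots,|E|\}$ of the optimum we build a clustering instance. Give every edge of $G$ its own $4q$ *rows* and every vertex its own $e$ *columns*. A row is *incident* to the $2e$ columns of the endpoints of its edge. Let $N=4q|E|$ be the number of rows. Let $M$ be the smallest perfect square with $M\ge N+e\nu+2eN$, and let $W$ be the smallest perfect square with $W>8\nu qeM$. The point set consists of

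- two special points $h$ and $z$,
- one point for every column,
- for every row, one *port* and $WM$ *demand points*, which together form the *cell* of the row,
- for every row $r$ and incident column $t$, a set of $W$ *link points*.

We define a graph on these points. Join $z$ to all ports and all columns. Join every demand point to $h$ and to the port of its cell. Join every link point of $(r,t)$ to the port of $r$ and to $t$. Let $d_1$ be the shortest-path metric of this graph.

For distinct points $x,y$ let

$$u(x,y)=\begin{cases}1&\text{if $x$ and $y$ lie in the same cell},\\ WM&\text{if }z\in\{x,y\},\\ M&\text{otherwise.}\end{cases}$$

This is an ultrametric whose values are perfect squares. So $d_2=u^{1/p}$ is an integer-valued metric, and assigning $x$ to $y\ne x$ costs $u(x,y)$. Finally, set

$$k=N-3qe+2,\qquad B=8qeWM^2.$$

The number $n$ of points satisfies $\nu\le n\le\nu^{O(1)}$.

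**Lemma 16.** *If some $q$ vertices span at least $e$ edges, then there is a solution of radius 1 and cost at most $B$.*

*Proof.* Fix $e$ of these edges and call their $4qe$ rows *selected*. Open $h$, $z$, the $qe$ columns of the $q$ vertices, and the ports of all rows that are not selected. These are $k$ centers.

In a selected row, assign the demand points to $h$ and the link points to their columns. In any other row, assign demand points and link points to the port. Assign the remaining ports and columns to $z$. The radius is 1.

The demand points of selected rows cost $4qeWM^2$. The other demand points cost at most $NWM$, the link points at most $2eNWM$, and the ports and columns at most $(N+e\nu)WM$. Each of the last three terms is at most $WM^2$, so the total is at most $B$. $\square$

**Lemma 17.** *Let $1\le b\le\nu$. From a solution of radius less than 3 and cost at most $bB$ we can compute $q$ vertices that span at least $e/(256b^2)$ edges.*

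*Proof.* Let $K$ be the number of cells without a center. The demand points of such a cell cost at least $WM^2$, so $K\le8bqe$. Since $k\le N$, at most $k-(N-K)\le K$ centers lie outside the cells.

Mark a row if there is a center in its cell or among its link points. Mark a column if it is a center or one of its link points is. Every center marks at most one row and at most one column, and centers in cells mark no column. Hence at most $K$ columns are marked, and at least $N-k=3qe-2\ge2qe$ rows are unmarked.

Let $r$ be an unmarked row and $t$ an incident column. Assigning all link points of $(r,t)$ to $z$ would cost $W^2M>\nu B\ge bB$. So one of them is assigned to a center other than $z$ at $d_1$-distance at most 2. This center lies in the cell of $r$, is a link point of $r$, equals $t$, or is a link point of $t$. As $r$ is unmarked, $t$ must be marked.

At least $2qe/(4q)=e/2$ edges have an unmarked row. All $e$ columns of each of their endpoints are marked. So these edges are spanned by $s\le K/e\le8bq$ vertices.

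If $s\le q$, add arbitrary vertices. Otherwise repeatedly delete a vertex of minimum degree until $q$ remain. This retains at least the fraction $\frac{q(q-1)}{s(s-1)}\ge\frac1{128b^2}$ of the edges. $\square$

*Proof of Theorem 4.* Let $\gamma=\gamma_0+1$ and suppose that such an algorithm exists. Since $\nu\le n\le\nu^{O(1)}$, for large $\nu$ we have

$$b\le\nu\quad\text{and}\quad256b^2\le\nu^{1/(\log\log\nu)^{\gamma_0}}.$$

Run the algorithm for every guess $e$. For the correct guess, some Pareto-optimal solution is at least as good in both objectives as the solution of Lemma 16. So the output contains a solution of radius less than 3 and cost at most $bB$. Lemma 17 turns it into a $256b^2$-approximation for Densest Subgraph, contradicting Theorem 15. $\square$

## B Theoretical Part: Pareto Sets for a Common Metric

We now prove Theorem 5. If $R=0$, there are at most $k$ distinct locations and we open one center at each. So let $R>0$ and set

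$$\delta=\epsilon R/2,\qquad \theta=(R+\delta)/\delta=1+2/\epsilon.$$

Let $\mathrm B(j)=\{i\mid d(i,j)\le R\}$. Let $(x,y)$ be an optimal solution of the linear program

$$\begin{aligned}\text{minimize}\quad&\sum_{j}\sum_{i\in \mathrm B(j)}d(i,j)^p\,x_{ij}\\ \text{subject to}\quad&\sum_{i\in \mathrm B(j)}x_{ij}=1&&\forall j,\\ &0\le x_{ij}\le y_i&&\forall j,\ i\in \mathrm B(j),\\ &\sum_iy_i\le k.\end{aligned}$$

Its value $\mathrm{LP}$ is at most $\mathrm{OPT}(R)$. Write $y(Z)=\sum_{i\in Z}y_i$ and $r_j=(\sum_id(i,j)^px_{ij})^{1/p}$. Then $\sum_jr_j^p=\mathrm{LP}$, and $y(\mathrm B(j))\ge1$ for all $j$.

### B.1 Leaders

Call $j$ *cheap* if $r_j\le\delta/4$. Scan the cheap points by nondecreasing $r_j$. If there is already a leader within distance $8r_j$ of $j$, let $\ell(j)$ be such a leader. Otherwise $j$ becomes a *leader* and $\ell(j)=j$. Thus $r_{\ell(j)}\le r_j$, and distinct leaders $a,b$ satisfy $d(a,b)>8\max\{r_a,r_b\}$.

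For a leader $a$, let $\pi(a)$ be the nearest other leader. We break ties by a fixed order on unordered pairs, so that the edges $\{a,\pi(a)\}$ form a forest. If $a$ is the only leader, we read $d(a,\pi(a))$ as $\infty$. Call $a$ *crowded* if $d(a,\pi(a))\le R+\delta$, and *isolated* otherwise. Define

$$\rho_a=\min\{\delta,\ d(a,\pi(a))/2\},\qquad U_a=\{i\mid d(i,a)<\rho_a\},$$

$$z_a=\sum_{i\in \mathrm B(a)\setminus U_a}x_{ia},\qquad \kappa_a=|\ell^{-1}(a)|\cdot\rho_a^p.$$

The sets $U_a$ are pairwise disjoint. Moreover $y(U_a)\ge1-z_a$ and $y(\mathrm B(a)\setminus U_a)\ge z_a$. We have $\rho_a>0$, $\rho_a\ge4r_a$ and $z_a\rho_a^p\le r_a^p$. Therefore

$$z_a\le\frac14\qquad\text{and}\qquad\sum_a\kappa_az_a\le\sum_a|\ell^{-1}(a)|\,r_a^p\le\mathrm{LP}.\tag{2}$$

### B.2 Reducing the number of leaders

**Lemma 18.** *We can compute in polynomial time sets $O,Z\subseteq\mathcal P$ such that*

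1. *every point of $Z$ is within distance $R+2\delta$ of $O$,*
2. *$y(Z)>|O|-1$,*
3. *$\sum_{j\text{ cheap}}d(\ell(j),O)^p\le4\theta^p\,\mathrm{LP}$.*

*Proof.* Order the leaders as $a_1,\dots,a_m$ by nondecreasing $\kappa$ and process them in this order. Suppose the current leader $a$ is isolated and there is an earlier unpaired isolated leader $b$ with $\mathrm B(a)\cap \mathrm B(b)\ne\emptyset$. Then we pair $a$ with one such $b$.

A processed leader is *active* if it is crowded or paired. Let $g_t$ be the number of active leaders after $t$ steps, so that $g_0=0$ and $g_t\le g_{t-1}+2$. We stop at the smallest $t\ge0$ with

$$\sum_{s>t}z_{a_s}<1+g_t/4.\tag{3}$$

Such a $t$ exists, because $t=m$ satisfies (3).

**Construction of $O$.** Start with all leaders. Replace every pair $\{a,b\}$ by one point of $\mathrm B(a)\cap \mathrm B(b)$. Next, properly two-color the forest. Choose a color carried by at least half of the active crowded leaders, and delete the active crowded leaders of this color. This gives $|O|\le m-g_t/2$.

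If a crowded leader $a$ is deleted, then $\pi(a)$ is crowded, hence unpaired, and has the other color. So $\pi(a)\in O$. It follows that every leader $a$ has $d(a,O)\le R+\delta=\theta\delta$. If $\rho_a<\delta$, then $a$ is crowded and $d(a,O)\le d(a,\pi(a))=2\rho_a$. In all cases,

$$d(a,O)\le\theta\rho_a\le R+\delta.\tag{4}$$

Leaders that are not active belong to $O$.

**Construction of $Z$.** Let $F$ be the set of processed leaders that are not active. They are isolated and unpaired. Let

$$Z=\bigcup_{s=1}^mU_{a_s}\ \cup\ \bigcup_{a\in F}\big(\mathrm B(a)\setminus U_a\big).$$

The first statement follows from (4) and $F\subseteq O$.

The sets in this union are pairwise disjoint. Indeed, if the balls of two members of $F$ met, the later one would have been paired. Also, for an isolated leader $a$ and any other leader $b$, we have $d(a,b)>R+\rho_b$, so $\mathrm B(a)$ misses $U_b$. By (2) and (3),

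$$y(Z)\ge m-\sum_{a\text{ active}}z_a-\sum_{s>t}z_{a_s}>m-\frac{g_t}4-1-\frac{g_t}4\ge|O|-1.$$

This is the second statement.

**Cost.** If $t=0$, all leaders belong to $O$ and the third statement is trivial. Otherwise the minimality of $t$ gives $\sum_{s\ge t}z_{a_s}\ge1+g_{t-1}/4\ge g_t/4$. By the order of the leaders and (2),

$$\sum_{a\text{ active}}\kappa_a\le g_t\kappa_{a_t}\le4\sum_{s\ge t}\kappa_{a_s}z_{a_s}\le4\,\mathrm{LP}.$$

By (4), the sum in the third statement is at most $\theta^p\sum_{a\text{ active}}\kappa_a$. $\square$

### B.3 Covering the remaining points

*Proof of Theorem 5.* Start with $C=O$. While some point has distance more than $2R+2\delta$ from $C$, add it to $C$. Let $Q$ be the set of added points. Assign every point to a nearest center, and every center to itself. The radius is at most $2R+2\delta=(2+\epsilon)R$.

The balls $\mathrm B(j)$ with $j\in Q$ are pairwise disjoint. By Lemma 18(1) they are also disjoint from $Z$. Hence

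$$k\ge y(Z)+\sum_{j\in Q}y(\mathrm B(j))>|O|-1+|Q|.$$

Since $|C|=|O|+|Q|$ is an integer, $|C|\le k$.

A point $j$ that is not cheap has $d(j,C)\le2\theta\delta<8\theta r_j$. A cheap point $j$ has $d(j,C)\le8r_j+d(\ell(j),O)$. Minkowski's inequality and Lemma 18(3) give

$$\Big(\sum_jd(j,C)^p\Big)^{1/p}\le8\theta\,\mathrm{LP}^{1/p}+4^{1/p}\theta\,\mathrm{LP}^{1/p}\le12\theta\,\mathrm{LP}^{1/p}.$$

The theorem follows from $\theta\le3/\epsilon$ and $\mathrm{LP}\le\mathrm{OPT}(R)$. $\square$
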